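# STATE-ACTION FREQUENCIES OF THE STEERING POLICY FOR MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The steering policy drives the average cost of a Markov decision process to a target $V$ by using one of two stationary policies, according to whether or not the running average lies below $V$. This paper asks whether the other long-run averages of the controlled system exist, and finds that the answer depends on the arithmetic of the costs. Suppose that each of the two policies has a unique invariant distribution, that $V$ lies strictly between their average costs, and that the state space is finite, or countable under a uniform stability condition. If the one-step costs lie in an arithmetic progression, the state-action frequencies converge almost surely for every such $V$, rational or not. Conversely, every finite set of costs not contained in an arithmetic progression supports a finite unichain model in which, for uncountably many targets, the fraction of time given to each policy oscillates between nearly 0 and nearly 1. The convergence result rests on a strong law for countable Markov chains in environments of Boshernitzan type, which assumes tightness and an accessible finite set but no mixing. The counterexample adapts a skew product of Veech.

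## 1. INTRODUCTION:

Let $\{X_n\}_1^\infty$ and $\{U_n\}_1^\infty$ be the states and actions of a Markov decision process (MDP) with countable state space $S$ and one-step cost $c$, and let

$$J_n:=\frac1n\sum_{i=1}^n c(X_i,U_i) \tag{1.1}$$

be the sample cost. Two Markov stationary policies $g_0$ and $g_1$ are given, whose average costs lie below and above a target $V$, respectively. The *steering policy* uses $g_1$ while the sample cost is below $V$, and $g_0$ otherwise. It requires no knowledge of the transition probabilities.

This policy is due to Ross [17]. Makowski and Shwartz [14] discuss it as a substitute for the stationary policy $f^{\eta^*}$, where $f^\eta$ selects $g_1$ with probability $\eta$ at each step and the bias $\eta^*$ is tuned to produce the average cost $V$. They regard the index $\eta_n\in\{0,1\}$ of the policy in use as an estimate of $\eta^*$, and remark that it can converge only in a weak sense, such as that of Cesàro. Their remark leads to the following question:

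*Does the steering policy have a long-run behavior at all? That is, do the Cesàro averages of $\{\eta_n\}_1^\infty$, and more generally the state-action frequencies, converge?*

These frequencies determine every other average performance measure [1], such as the delay in a queue whose throughput is being steered. The answers obtained here assume that each $g_i$ has a unique invariant distribution and, if $S$ is infinite, that a uniform stability condition holds. Precise hypotheses are given in Section 2.

**(A1):** If $c$ takes its values in an arithmetic progression, the frequencies converge a.s. for *every* target between the two average costs, to one of finitely many limits (Theorem 5.1). Integer costs, such as queue lengths and indicators, are of this type. The Cesàro limit of $\{\eta_n\}_1^\infty$ need not be $\eta^*$.

**(A2):** If $c$ takes its values in an arithmetic progression after adding a term $\psi(X_{n+1})-\psi(X_n)$, where $\psi$ has finitely many values, the same holds for *Lebesgue almost every* such target (Theorem 5.1).

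**(A3):** If a finite set $C$ lies in no arithmetic progression, there is a finite unichain model with costs in $C$ for which the Cesàro averages of $\{\eta_n\}_1^\infty$ diverge at uncountably many targets (Theorem 6.1). This model has deterministic transitions. It belongs to the class in (A2), so "almost every" cannot be improved there.

Together, (A1) and (A3) identify exactly the finite sets of cost values for which steering a finite model always produces limiting frequencies.

Earlier work on steering concerns the steered cost and constrained optimality; see Ross [18] and Ma and Makowski [13]. If switching takes effect at only one recurrent state, the trajectory splits into cycles of two kinds, and the target fixes their proportions. No such decomposition is available for two general policies. When $S$ has one element, $n(J_n-V)$ is the oscillating random walk of Kemperman [11], whose invariant measures were found by Borovkov [3] and Vysotsky [20] using the independence of the steps. Fioravanti et al. [10] show that regulators with integral action can have several invariant measures, whereas (A3) is a failure of convergence along a single trajectory. Interval exchanges, which underlie (A3), were found in a switched server system by Fernandes and Pires [9].

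With integer costs and rational $V$, the closed loop is a homogeneous countable Markov chain and classical theory applies. For irrational $V$, its transition matrix varies in time along a Sturmian sequence, and nothing makes it irreducible. Limit theorems for inhomogeneous chains that rely on ellipticity or regeneration [8, 12] are then unavailable. The closest result appears to be that of Berthé, Goulet-Ouellet, Karimov, Perrin and Vahanwala ([2], Thm. 7.1), who obtain frequencies for *deterministic finite* transducers reading a sequence that satisfies Boshernitzan's condition [5]. Theorem 4.1 gives the existence of frequencies for *stochastic* transitions on a *countable* set, under tightness and an accessibility condition.

Section 3 shows that the tracking error is tight, and Section 4 proves the general strong law. These are combined in Section 5. The counterexample occupies Section 6.

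As for notation, $I[\cdot]$ is an indicator and $|h|:=\sup_x|h(x)|$. The floor, ceiling and fractional part of a real number $t$ are $\lfloor t\rfloor$, $\lceil t\rceil$ and $\langle t\rangle$, and its distance to $\mathbb Z$ is $\|t\|$. An arithmetic progression is a set $a+b\mathbb Z$ with $b>0$.

## 2. MODEL AND ASSUMPTIONS:

The state space $S$ is finite or countable, and the action space $U$ is Polish. The transition probabilities $p_{xy}(u)$ and the cost $c(x,u)$ are Borel in $u$. The initial state is fixed but arbitrary, and $\mathbb F_n$ is the $\sigma$-field generated by $X_1,U_1,\dots,U_{n-1},X_n$. The stationary policies $g_0$ and $g_1$ may be randomized. For $i=0,1$, and for any cost function $d$, set

$$P_i(x,y):=\int_U p_{xy}(u)\,g_i(du,x),\qquad d_i(x):=\int_U d(x,u)\,g_i(du,x). \tag{2.1}$$

### The steering policy

A *switching policy* draws $U_n$ from $g_{\eta_n}(\cdot,X_n)$, where $\eta_n$ is an $\mathbb F_n$-measurable random variable with values in $\{0,1\}$. The *tracking error* is defined by $Z_0:=0$ and $Z_n:=n(J_n-V)$. The steering policy is the switching policy with

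$$\eta_n=I[Z_{n-1}<0],\qquad n=1,2,\dots \tag{2.2}$$

In [14] the rule is written in terms of $J_n$. The index is shifted here because $J_n$ may depend on $U_n$.

### The assumptions

Let $\ell(x):=1+\sup_u|c(x,u)|$, assumed finite for every $x$.

**(H1):** There are a function $L:S\to[1,\infty)$ and a constant $B$ such that the set $\{x:\ell(x)>\epsilon L(x)\}$ is finite for every $\epsilon>0$, and

$$\limsup_n\frac1n\sum_{i=1}^nL(X_i)\le B\quad\text{a.s.}$$

for every switching policy and every initial state.

**(H2):** Each $P_i$ has exactly one invariant probability distribution $\pi_i$.

The sublevel sets of $L$ are finite, since $\ell\ge1$. The ergodic theorem gives $\sum_x\pi_i(x)L(x)\le B$, so the average costs $v_i:=\sum_x\pi_i(x)c_i(x)$ are finite.

**(H3):** The target satisfies $v_0<V<v_1$.

If $S$ is finite, (H1) holds with $L\equiv1$. In general, the bound in (H1) follows from a common drift condition $P_iL^2\le q^2L^2+b^2$ with $0\le q<1$ and $b>0$. Indeed, $E[L(X_n)^2]$ is then bounded, so the martingale differences $L(X_{n+1})-E[L(X_{n+1})\mid\mathbb F_n]$ average to zero a.s. Jensen's inequality gives $P_iL\le qL+b$, and one may take $B=b/(1-q)$.

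### The frequencies

For $x$ in $S$ and $i=0,1$, define

$$\lambda_n(x,i):=\frac1n\sum_{k=1}^nI[X_k=x,\ \eta_k=i]. \tag{2.3}$$

*The frequencies converge* if $\lambda_n$ tends a.s. to a possibly random probability distribution $\lambda$ on $S\times\{0,1\}$. In that case the Cesàro averages of $\{\eta_n\}_1^\infty$ converge. Moreover, the strong law for martingales gives

$$\lim_n\frac1n\sum_{k=1}^nd(X_k,U_k)=\sum_{x,i}\lambda(x,i)\,d_i(x)\quad\text{a.s.} \tag{2.4}$$

for every bounded Borel $d$, so the state-action frequencies converge as well.

## 3. TIGHTNESS OF THE TRACKING ERROR:

The estimate of this section follows Mandl's use of the Poisson equation [14, 15]. A bounded approximate solution is enough.

**Lemma 3.1.** *Assume (H1)-(H2). For $i=0,1$ and $\epsilon>0$, there is a bounded $h:S\to\mathbb R$ such that*

$$|c_i(x)-v_i+P_ih(x)-h(x)|\le\epsilon L(x)\quad\text{for all }x\text{ in }S. \tag{3.1}$$

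**Proof:** Consider the Banach space of functions $f$ for which $f/L$ vanishes at infinity, with norm $\sup_x|f(x)|/L(x)$. It contains $c_i$ and all bounded functions. Its dual consists of the signed measures $\nu$ with $\sum_x|\nu(x)|L(x)<\infty$.

If such a $\nu$ annihilates $h-P_ih$ for every bounded $h$, then $\nu P_i=\nu$. It follows that $\nu^\pm\le\nu^\pm P_i$, and equality holds because the total masses agree. By (H2), $\nu$ is a multiple of $\pi_i$, so it annihilates $c_i-v_i$. The Hahn-Banach Theorem now gives (3.1). □

The next lemma allows an initial error and an arbitrary choice of policy near zero. Both are needed in Section 5.

**Lemma 3.2.** *Assume (H1)-(H3). Let $z$ be real, put $W_n:=z+Z_n$, and consider any switching policy such that $\eta_n=0$ when $W_{n-1}\ge3$ and $\eta_n=1$ when $W_{n-1}\le-3$. Then $J_n\to V$ a.s. Moreover, for every $\epsilon>0$ there is a constant $r$, independent of $z$, the initial state and the policy, such that*

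$$\limsup_n\frac1n\sum_{i=0}^{n-1}I[\,|W_i|>r\,]\le\epsilon\quad\text{a.s.} \tag{3.2}$$

**Proof:** Fix $\epsilon>0$ and take $h$ from Lemma 3.1 with $i=0$. For $r\ge6$, let $\chi$ equal 0 on $(-\infty,r/2]$, equal 1 on $[r,\infty)$, and be linear in between. Define

$$F(t):=\int_{-\infty}^t\chi(s)\,ds,\qquad G_n:=F(W_n)+\chi(W_n)h(X_{n+1}).$$

With $\xi_n:=c(X_n,U_n)-V$, the Lipschitz property of $\chi$ yields

$$G_n-G_{n-1}=\chi(W_{n-1})\big[\xi_n+h(X_{n+1})-h(X_n)\big]+R_n, \tag{3.3}$$

where $|R_n|\le\min(1,2|\xi_n|/r)\,(|\xi_n|+|h|)$. By (H1), the second factor is at most $\epsilon L(X_n)$ when $X_n$ lies outside some finite set. On that set $\xi_n$ is bounded, and the first factor is small for large $r$. Hence $r$ can be chosen, in terms of $\epsilon$, $V$ and the model only, so that $|R_n|\le\epsilon L(X_n)$ always.

The truncated cost $\hat c(x,u):=c(x,u)I[\ell(x)>\epsilon L(x)]$ is bounded and differs from $c$ by at most $\epsilon L$. Since $g_0$ is used whenever $\chi(W_{n-1})>0$, the variables

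$$M_n:=\chi(W_{n-1})\big[\hat c(X_n,U_n)-\hat c_0(X_n)+h(X_{n+1})-P_0h(X_n)\big]$$

are bounded martingale differences. From (3.1) and (3.3),

$$G_n-G_{n-1}\le M_n-(V-v_0)\chi(W_{n-1})+4\epsilon L(X_n).$$

Summing, and applying (H1) and the strong law for martingales, gives

$$\limsup_n\frac1n\Big[F(W_n)+(V-v_0)\sum_{i=0}^{n-1}\chi(W_i)\Big]\le4\epsilon B\quad\text{a.s.} \tag{3.4}$$

Now $F(t)\ge(t-r)^+$ and $\chi(t)\ge I[t>r]$. Thus $\limsup_nZ_n/n\le4\epsilon B$, and the upper frequency of $\{W_i>r\}$ is at most $4\epsilon B/(V-v_0)$. The same argument applies to $-W_n$ with $g_1$. Both assertions follow, since $\epsilon$ is arbitrary. □

## 4. A STRONG LAW WITHOUT MIXING:

This section does not involve the MDP. Let $\mathcal A$ be a finite alphabet, and let $\Omega\subseteq\mathcal A^{\mathbb Z}$ be nonempty, closed and invariant under the shift $(\sigma\omega)_n=\omega_{n+1}$. For a word $w$ of length $n$, put $[w]:=\{\omega\in\Omega:\omega_0\cdots\omega_{n-1}=w\}$, and call $w$ a *word of* $\Omega$ if $[w]$ is nonempty. Two conditions are imposed.

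**(B1):** There is exactly one $\sigma$-invariant probability measure $m$ on $\Omega$, and it charges every nonempty open set.

**(B2):** There is $\kappa\in(0,1]$ such that, for infinitely many $n$, every word $w$ of $\Omega$ of length $n$ satisfies

$$m\Big(\bigcup_{j=0}^{n-1}\sigma^j[w]\Big)\ge\kappa.$$

The measure $m$ is ergodic, being unique. Condition (B2) is the form of Boshernitzan's condition introduced by Damanik and Lenz ([7], Def. 2.1 and Thm. 5).

### Measurable solutions are continuous

The first step concerns finite deterministic systems, and is in the spirit of [2, 5, 7].

**Lemma 4.1.** *Assume (B1)-(B2). Let $D$ be a finite set with mappings $\Phi_a:D\to D$, $a\in\mathcal A$. If a Borel mapping $A:\Omega\to D$ satisfies*

$$A(\sigma\omega)=\Phi_{\omega_0}(A(\omega)) \tag{4.1}$$

*for $m$-a.e. $\omega$, then $A$ agrees $m$-a.e. with a continuous mapping.*

**Proof:** Let $\Omega'$ be an invariant set of full measure on which (4.1) holds. Choose $A':\Omega\to D$, depending only on finitely many coordinates $\omega_{-r},\dots,\omega_r$, with $m(A\ne A')<\kappa/10$. Say that $\omega$ has an *error at* $i$ if $A(\sigma^i\omega)\ne A'(\sigma^i\omega)$.

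Fix $n>4r+2$ as in (B2). Call $\omega\in\Omega'$ *good* if it has at most $n/4$ errors in $[-n,-1]$. By Markov's inequality, the good points have positive measure. Write $\omega^-$ for the word $\omega_{-n+1}\cdots\omega_{-1}$.

Suppose $\omega$ and $\zeta$ are good and $\omega^-=\zeta^-$. This common word determines $A'(\sigma^{-i}\omega)=A'(\sigma^{-i}\zeta)$ for $r<i<n-r$. There are more than $n/2$ such $i$, so for one of them neither point has an error at $-i$. Then $A(\sigma^{-i}\omega)=A(\sigma^{-i}\zeta)$, and iterating (4.1) gives $A(\omega)=A(\zeta)$. There is therefore a function $\Psi$ on words of length $n-1$ such that

$$A(\omega)=\Psi(\omega^-)\quad\text{for every good }\omega. \tag{4.2}$$

Let $w$ be any word of $\Omega$ of length $n$. The points with more than $n/4$ errors in $[-n,n-1]$ have measure at most $8\kappa/10$. By (B2), some $\omega\in\Omega'\cap\sigma^j[w]$ with $0\le j<n$ is not among them. Put $\zeta:=\sigma^{n-1-j}\omega$. Then $\zeta_{-n+1}\cdots\zeta_0=w$, and both $\zeta$ and $\sigma\zeta$ are good. By (4.1)-(4.2),

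$$\Psi(w_1\cdots w_{n-1})=\Phi_{w_{n-1}}\big(\Psi(w_0\cdots w_{n-2})\big).$$

Since $w$ was arbitrary, the continuous mapping $\tilde A(\omega):=\Psi(\omega^-)$ satisfies (4.1) everywhere. The set $\Omega'\cap\{A=\tilde A\}$ is thus mapped into itself by $\sigma$. It contains the good points, so it has full measure by ergodicity. □

### Markov chains driven by the environment

Let $E$ be a countable set, and let $Q_a$, $a\in\mathcal A$, be stochastic matrices on $E$. Given $y\in E$ and $\omega\in\Omega$, let $\{Y_n\}_0^\infty$ be the Markov chain that starts at $y$ and moves from time $n$ to time $n+1$ according to $Q_{\omega_n}$. The pair $(Y_n,\sigma^n\omega)$ is a homogeneous Markov chain on $E\times\Omega$, with transition operator

$$\mathbf Qf(y,\omega):=\sum_{y'}Q_{\omega_0}(y,y')f(y',\sigma\omega).$$

A *path over* $\omega$ is a sequence $y_k,y_{k+1},\dots$ with $Q_{\omega_i}(y_i,y_{i+1})>0$ at each step. The only structural assumption on the matrices is the following.

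**(B3):** There is a finite set $K\subseteq E$ such that, for every $y\in E$ and $\omega\in\Omega$, some path over $\omega$ leads from $y$ at time 0 to $K$ at a positive time.

**Theorem 4.1.** *Assume (B1)-(B3). Then $\mathbf Q$ has only finitely many ergodic invariant probability measures. For every $y\in E$ and every $\omega\in\Omega$, the empirical measures*

$$\frac1n\sum_{i=0}^{n-1}\delta_{(Y_i,\sigma^i\omega)} \tag{4.3}$$

*converge weakly to one of them, a.s. on the event that the sequence (4.3) is tight.*

When $E$ is finite, (B3) and tightness are automatic, so the matrices are arbitrary. It matters that the conclusion holds for every $\omega$, because the steering policy prescribes one particular environment.

**Proof:** The plan is to attach to the ergodic measures pairwise disjoint *open* absorbing sets.

*Step 1: A finite set that carries infinite paths.* A finite path over $\omega$ remains a path over a neighborhood of $\omega$. By (B3) and the compactness of $K\times\Omega$, finitely many paths suffice to return to $K$ from every point of $K\times\Omega$. Let $K'\supseteq K$ be the finite set of states they use. By concatenation, from every state of $K$ and over every $\omega$ there is an infinite path that stays in $K'$. On the subsets $H$ of $K'$, define the monotone mappings

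$$\Phi_a(H):=\{y'\in K':Q_a(y,y')>0\text{ for some }y\in H\}.$$

*Step 2: A continuous part of the support.* Let $\mu$ be an ergodic invariant probability measure for $\mathbf Q$. Its marginal on $\Omega$ is $m$ by (B1), so $\mu(\{y\}\times d\omega)=\mu_\omega(y)\,m(d\omega)$ for probability vectors $\mu_\omega$. Invariance means that $\mu_{\sigma\omega}=\mu_\omega Q_{\omega_0}$ on a $\sigma$-invariant set of full measure. Over this set, paths preserve membership in the nonempty sets $\Gamma_\mu(\omega):=\{y:\mu_\omega(y)>0\}$. Define

$$A_0(\omega):=\Gamma_\mu(\omega)\cap K',\qquad A_{n+1}(\sigma\omega):=\Phi_{\omega_0}(A_n(\omega)).$$

Then $A_1\subseteq A_0$, and by monotonicity the sets $A_n(\omega)$ decrease. Being finite, they stabilize at a set $A(\omega)\subseteq\Gamma_\mu(\omega)$, and $A$ satisfies (4.1).

By (B3), the set of $\omega$ for which $\Gamma_\mu(\omega)$ meets $K$ has positive measure. By ergodicity, for a.e. $\omega$ the set $\Gamma_\mu(\sigma^{-n}\omega)$ meets $K$ for infinitely many $n$. For each such $n$, Step 1 shows that $A_n(\omega)$ is nonempty. Hence $A(\omega)$ is nonempty a.e. Lemma 4.1 now supplies a continuous mapping $A_\mu$ from $\Omega$ to the subsets of $K'$ with

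$$\emptyset\ne A_\mu(\omega)\subseteq\Gamma_\mu(\omega)\quad\text{for }m\text{-a.e. }\omega. \tag{4.4}$$

*Step 3: Separation.* Let $O_\mu$ be the set of pairs $(y,\omega)$ such that, for some $n\ge0$, a path over $\omega$ leads from $A_\mu(\sigma^{-n}\omega)$ at time $-n$ to $y$ at time 0. This set is absorbing for $\mathbf Q$, and it is open because $A_\mu$ is continuous. By (4.4), $\mu(O_\mu)>0$, and for a.e. $\omega$ the section of $O_\mu$ at $\omega$ lies in $\Gamma_\mu(\omega)$.

Distinct ergodic measures $\mu$ and $\nu$ are mutually singular, so $\Gamma_\mu(\omega)$ and $\Gamma_\nu(\omega)$ are disjoint a.e. Almost every section of the open set $O_\mu\cap O_\nu$ is therefore empty. Since $m$ charges open sets, $O_\mu\cap O_\nu=\emptyset$. By (4.4), the number of ergodic measures is at most the cardinality of $K'$. Denote them by $\mu_1,\dots,\mu_d$, and their open sets by $O_1,\dots,O_d$.

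*Step 4: Convergence.* Let $f$ be the indicator of the product of a point of $E$ and a cylinder. Both $f$ and $\mathbf Qf$ are bounded and continuous. By the strong law for martingales, the integral of $f-\mathbf Qf$ against (4.3) tends to zero a.s. There are countably many such $f$, so, as in Breiman [6], a.s. every weak limit point of (4.3) is invariant. By ergodic decomposition, each limit point is a convex combination of $\mu_1,\dots,\mu_d$.

On the event of tightness there is a limit point, and it charges some $O_j$. Since $O_j$ is open, the trajectory enters $O_j$, and it then stays there. For $i\ne j$, the empirical mass of the open set $O_i$ thus tends to zero, and every limit point vanishes on $O_i$. As $\mu_i(O_i)>0$, every limit point equals $\mu_j$. □

## 5. A CONVERGENCE RESULT:

The following lattice condition turns the closed loop into a chain of the kind just studied.

**(H4):** There are a progression $a+b\mathbb Z$ and a function $\psi:S\to\mathbb R$ with finitely many values such that

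$$c(x,u)+\psi(y)-\psi(x)\in a+b\mathbb Z\quad\text{whenever }p_{xy}(u)>0.$$

A cost with values in an arithmetic progression satisfies (H4) with $\psi=0$.

**Theorem 5.1.** *Assume (H1)-(H2), and let the steering policy be used from any initial state.*

*(i) If $c$ takes its values in an arithmetic progression, the frequencies converge for every $V$ in $(v_0,v_1)$.*

*(ii) If (H4) holds, the frequencies converge for Lebesgue almost every $V$ in $(v_0,v_1)$.*

*In both cases the limit $\lambda$ takes finitely many values.*

**Proof:** Replacing $c$, $V$ and $\psi$ by $(c-a)/b$, $(V-a)/b$ and $\langle\psi/b\rangle$ leaves the policy unchanged. It may thus be assumed that $0\le\psi<1$ and that the variables

$$k_n:=c(X_n,U_n)+\psi(X_{n+1})-\psi(X_n)$$

are integers. In case (i), take $\psi=0$.

*The environment.* Put $\theta_n:=\langle\psi(X_1)-nV\rangle$ for $n\in\mathbb Z$, and $N_n:=\lfloor Z_n+\psi(X_{n+1})\rfloor$ for $n\ge0$. Since $Z_n+\psi(X_{n+1})=\psi(X_1)-nV+k_1+\dots+k_n$, one has $Z_n=N_n+\theta_n-\psi(X_{n+1})$. Consequently,

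$$\eta_{n+1}=I[N_n<0]+I[N_n=0,\ \theta_n<\psi(X_{n+1})], \tag{5.1}$$

$$N_{n+1}=N_n+k_{n+1}+\lfloor\theta_n-V\rfloor. \tag{5.2}$$

Let $T:=\psi(S)\cup\{0\}$. Cut $[0,1)$ at the points of $T\cup\{\langle V\rangle\}$ into intervals closed on the left, and use these intervals as the alphabet. Let $\omega_n$ be the interval containing $\theta_n$, and let $\Omega$ be the orbit closure of the nonrandom sequence $\omega$.

The right sides of (5.1)-(5.2) depend on $\theta_n$ only through $\omega_n$. Hence $Y_n:=(X_{n+1},N_n)$ is a chain on $E=S\times\mathbb Z$ as in Section 4, and $(X_{n+1},\eta_{n+1})$ is a continuous function of $(Y_n,\sigma^n\omega)$. By Theorem 4.1, it remains to check tightness and (B1)-(B3).

*Tightness and (B3).* Start the chain from any $(x,z)\in E$ in any environment $\omega'\in\Omega$. The recursion (5.1)-(5.2), read with the letters of $\omega'$, defines a switching policy. Every block of $\omega'$ occurs in $\omega$, so the sum of $n$ consecutive floor terms in (5.2) differs from $-nV$ by less than 1. It follows that

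$$|N_n-(z+Z_n)|<2,$$

and Lemma 3.2 applies. With $r$ as in that lemma, (H1) shows that the complement of the finite set

$$K_\epsilon:=\{x:L(x)\le B/\epsilon\}\times\{k\in\mathbb Z:|k|\le r+2\}$$

a.s. has upper frequency at most $2\epsilon$. This gives a.s. tightness, and (B3) with $K=K_{1/4}$.

*Conditions (B1)-(B2).* If $V$ is rational, $\Omega$ is a single periodic orbit and both conditions hold. Let $V$ be irrational, identify $[0,1)$ with the circle, and put

$$T_n:=\{t+jV \bmod 1:\ t\in T,\ 0\le j\le n\}.$$

For a word $w$ of $\Omega$ of length $n$, let $\Theta_w$ be the set of $\theta$ for which the points $\theta,\theta-V,\dots,\theta-(n-1)V$ spell $w$. It is a nonempty union of the half-open arcs cut out by $T_n$. Equidistribution for an irrational rotation is uniform in the starting point, so (B1) holds, with $m[w]$ equal to the length of $\Theta_w$.

Suppose that, for some $\kappa>0$ and infinitely many $n$,

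$$\text{distinct points of }T_n\text{ are at distance at least }\kappa/n. \tag{5.3}$$

For these $n$, the set $\Theta_w$ contains a half-open arc of length $\kappa/n$. Its translates by $-jV$, $0\le j<n$, are disjoint because $0\in T$. Their union has length $\kappa$, which proves (B2).

In case (i), $T=\{0\}$. If $q\ge2$ is the denominator of a continued fraction convergent of $V$, then $\|jV\|>1/(2q)$ for $1\le j<q$. So (5.3) holds with $n=q-1$ and $\kappa=1/4$, for every irrational $V$.

In case (ii), a measure estimate of the kind used by Boshernitzan [4] suffices. Fix $\kappa$. For large $n$, (5.3) can fail only if $\|t-t'+jV\|<\kappa/n$ for some $t,t'\in T$ and $1\le j\le n$. Within any unit interval, these $V$ form a set of measure at most $2\kappa(\#T)^2$. By Fatou's Lemma, the same bound holds for the set of $V$ at which (5.3) fails for all large $n$. Letting $\kappa\downarrow0$ shows that (B2) holds for almost every $V$. □

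### The limit need not be the bias

Take $S=U=\{0,1\}$, $X_1=0$, $X_{n+1}=U_n$ and $c(x,u)=xu$, and let $g_i$ always choose action $i$. The average cost of $f^\eta$ is $\eta^2$, so $\eta^*=\sqrt V$.

Let $0<V\le1/3$. Whenever the error turns negative, it lies in $[-V,0)$ and the state is 0. Exactly two uses of $g_1$, with costs 0 and 1, make it nonnegative again. No other cost is incurred, so the Cesàro limit of $\{\eta_n\}_1^\infty$ is $2V$. This equals $\eta^*$ only for $V=1/4$.

## 6. A DIVERGENCE RESULT:

With three incommensurable cost values, the tracking error can be made to rotate on a circle while the state records the parity of its visits to an arc. Veech [19] discovered that such parities need not have frequencies.

### A parity lemma

The proof below adapts Veech's approximation by coboundaries, which appears geometrically in the slit construction of Masur and Smillie [16]. A specific version is needed here, because the target is the only free parameter and the starting point is prescribed.

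Fix an irrational number $\rho_0$ and a rational number $\tau>1$. For real $\gamma$, put $\rho=\rho(\gamma):=\rho_0+\tau\gamma$, and define $s_n(\gamma)\in\{0,1\}$ and its average by

$$s_n(\gamma):=\sum_{i=0}^{n-1}\big(\lceil i\rho\rceil-\lceil i\rho-\gamma\rceil\big)\bmod2,\qquad \bar s_n(\gamma):=\frac1n\sum_{i=1}^ns_i(\gamma). \tag{6.1}$$

For $0<\gamma<1$, the $i$-th term of the first sum is the indicator that $\langle i\rho\rangle\in(0,\gamma]$.

**Lemma 6.1.** *For every $\epsilon>0$, there are uncountably many $\gamma\in(0,1)$ such that*

$$\liminf_n\bar s_n(\gamma)\le\epsilon\quad\text{and}\quad\limsup_n\bar s_n(\gamma)\ge1-\epsilon. \tag{6.2}$$

**Proof:** Call $\gamma$ *resonant* if $\gamma=j\rho(\gamma)-k$ for even integers $j\ge0$ and $k$. In that case $(j\tau-1)\rho=\tau k-\rho_0$, so $\rho$ is irrational and the pair $(j,k)$ is unique. Since $j$ is even, the step function

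$$\phi_\gamma(t):=\sum_{l=1}^j\lceil t-l\rho\rceil\bmod2$$

has period 1. Let $\Delta(\gamma)$ be the smaller of the measures of $\{\phi_\gamma=0\}$ and $\{\phi_\gamma=1\}$ in $[0,1)$. The point $\gamma=0$ is resonant, with $j=k=0$ and $\Delta(0)=0$.

*Step 1: The two sides of a resonance.* Let $\gamma\in(0,1)$ be resonant, so that $j\ge2$. Since $\lceil i\rho-\gamma\rceil=\lceil(i-j)\rho\rceil+k$, the sum in (6.1) telescopes to

$$s_n(\gamma)\equiv\phi_\gamma(n\rho)-\phi_\gamma(0)\pmod 2.$$

By equidistribution, $\bar s_n(\gamma)$ tends to $\Delta(\gamma)$ or to $1-\Delta(\gamma)$.

As functions of the parameter $\gamma'$, all the ceilings in (6.1) are constant near $\gamma$, except

$$\lceil j\rho(\gamma')-\gamma'\rceil=k+\lceil(j\tau-1)(\gamma'-\gamma)\rceil.$$

Fix $n>j$. For $\gamma'$ slightly below $\gamma$, it follows that $s_i(\gamma')=s_i(\gamma)$ for all $i\le n$. For $\gamma'$ slightly above $\gamma$, one has $s_i(\gamma')=1-s_i(\gamma)$ for $j<i\le n$. Hence, if $\Delta(\gamma)<\epsilon$, then for every large $n$ there are two open intervals with endpoint $\gamma$, with $\bar s_n<\epsilon$ on one and $\bar s_n>1-\epsilon$ on the other.

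*Step 2: Nearby resonances.* Let $\gamma$ be any resonant point. Choose integers $q\ge1$ and $p$, and put $e:=q\rho-p$. Because $\rho$ is irrational, $e$ is nonzero and can be made arbitrarily small with either sign. Set

$$j':=j+2q,\qquad k':=k+2p,\qquad\gamma':=\gamma-\frac{2e}{j'\tau-1},\qquad\rho':=\rho(\gamma').$$

Substitution shows that $\gamma'=j'\rho'-k'$, so $\gamma'$ is resonant, and that

$$e':=q\rho'-p=e\,\frac{j\tau-1}{j'\tau-1}.$$

Since $j'\tau-1\ge q$, one has $|\gamma'-\gamma|\le2|e|$ and $q|e'|\le|j\tau-1|\,|e|$.

Two functions $\lceil t-y\rceil$ and $\lceil t-y'\rceil$ differ on a subset of $[0,1)$ of measure at most $|y-y'|$. The first $j$ terms of $\phi_{\gamma'}$ therefore agree with those of $\phi_\gamma$ outside a set of measure at most $j^2|\rho'-\rho|$. Group the remaining terms into the $q$ pairs $(l,l+q)$, $j<l\le j+q$. Each pair sums to $p$ modulo 2 outside a set of measure at most $|e'|$. Thus $\phi_{\gamma'}\equiv\phi_\gamma+qp$ outside the union of these sets, and

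$$\Delta(\gamma')\le\Delta(\gamma)+\big(2\tau j^2+|j\tau-1|\big)|e|. \tag{6.3}$$

*Step 3: A category argument.* Let $\mathcal R$ be the set of resonant $\gamma\in(0,1)$ with $\Delta(\gamma)<\epsilon$. Step 2, applied at $\gamma=0$, shows that $\mathcal R$ is nonempty. It also shows that each point of $\mathcal R$ is a limit of points of $\mathcal R$ from both sides. The closure $\overline{\mathcal R}$ is thus a nonempty compact perfect set.

Fix $n_0$. At every point of $\mathcal R$, both intervals of Step 1 meet $\mathcal R$ arbitrarily near that point. Therefore each of the sets

$$\{\bar s_n<\epsilon\text{ for some }n\ge n_0\},\qquad\{\bar s_n>1-\epsilon\text{ for some }n\ge n_0\}$$

contains a dense relatively open subset of $\overline{\mathcal R}$. By Baire's Theorem, (6.2) holds on a residual subset of $\overline{\mathcal R}$, and such a subset is uncountable. □

### The model

**Theorem 6.1.** *Let $C$ be a finite set of reals that lies in no arithmetic progression. Let $\Lambda$ be a nonempty open subinterval of $(\min C,\max C)$, and let $\epsilon>0$. There is an MDP with finite $S$, with $U=\{0,1\}$ and with costs in $C$, such that the following hold when $g_i$ always chooses action $i$.*

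*(i) Some state is reached in bounded time from every state under every policy. In particular, the model is unichain.*

*(ii) The average cost of $f^\eta$ is affine and strictly increasing in $\eta$.*

*(iii) For a fixed initial state and uncountably many $V\in\Lambda\cap(v_0,v_1)$, the steering policy satisfies*

$$\liminf_n\frac1n\sum_{i=1}^n\eta_i\le\epsilon,\qquad\limsup_n\frac1n\sum_{i=1}^n\eta_i\ge1-\epsilon. \tag{6.4}$$

**Proof:** After an increasing affine change of the costs, $\min C=0$ and $\max C=1$. Then $C$ contains an irrational $\beta$. By shrinking $\Lambda$, assume that $\Lambda\subseteq[\delta,1-\delta]$ for some $\delta>0$. Choose a large integer $N$, and integers $n_0,n_1\ge0$ with $n_0+n_1+1=N$, such that $2/\delta+5\le(N+2)\epsilon/2$ and all the targets

$$V=\frac{\beta+n_1+\gamma}{N+1},\qquad0<\gamma<1, \tag{6.5}$$

belong to $\Lambda$.

*Construction.* Time is divided into frames of $N+2$ steps, numbered $0,1,\dots$. The state consists of the position in the frame and one bit. The system starts at the first position with bit 0.

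In the first two steps of a frame, the cost equals the action. The bit flips if action 1 is taken in the first step, and at no other time. In the remaining $N$ steps the action has no effect. If the bit is 0, their costs are $n_1$ ones, then $\beta$, then $n_0$ zeros. If the bit is 1, the same costs occur in reverse order.

The average cost of $f^\eta$ is $(\beta+n_1+2\eta)/(N+2)$, which gives (ii). By (6.5), $(N+2)V=\beta+n_1+\gamma+V$ with $0<\gamma+V<2$, so $v_0<V<v_1$.

*The error rotates.* Suppose the error lies in $[-\gamma,1-\gamma)$ at the start of a frame, as it does initially. Each of the first two steps applies the mapping $z\mapsto z-V+I[z<0]$, which sends both $[-\gamma,1-\gamma)$ and $[-V,1-V)$ into $[-V,1-V)$. The remaining steps add $\beta+n_1-NV=V-\gamma$, and so return the error to $[-\gamma,1-\gamma)$.

Modulo 1, a frame decreases the error by

$$\rho:=V+\gamma=\rho_0+\tau\gamma,\qquad\rho_0:=\frac{\beta+n_1}{N+1},\quad\tau:=\frac{N+2}{N+1}.$$

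The error at the start of frame $i$ is thus negative exactly when $\langle i\rho\rangle\in(0,\gamma]$. After the first step of that frame, the bit equals $s_{i+1}(\gamma)$.

*The action follows the bit.* The error lies in $(-1,1)$ at both ends of the last $N$ steps of a frame. If the bit is 0, the error rises by at least $\delta$ per step during the initial ones, and falls by at least $\delta$ per step during the final zeros. It can be negative at no more than $1/\delta+1$ decision times in each of these two runs. If the bit is 1, the same bound holds for the times at which the error is nonnegative.

Counting also the three other steps, $\eta_n$ differs from $s_{i+1}(\gamma)$ at no more than $2/\delta+5$ steps of frame $i$. This is at most a fraction $\epsilon/2$ of the frame. Lemma 6.1, applied with $\epsilon/2$, now gives (6.4) for uncountably many $\gamma$.

*Recurrence.* Discard the countably many $\gamma$ for which $\rho$ is rational. For each remaining $\gamma$, the rotation visits $(0,\gamma]$ with bounded gaps. Hence there is one integer $M$ such that, for uncountably many of these $\gamma$, the bit flips in every block of $M$ consecutive frames.

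Add to the state a counter with values in $\{0,\dots,M\}$, initially 0. It is updated at the first step of each frame, being reset by a flip and increased by one otherwise. When it equals $M$, that step flips the bit whatever the action. This leaves (ii) unchanged, and a forced flip never occurs along the selected trajectories. Under any policy the bit now flips at least once in every $M+1$ frames, so the state with position 2, bit 0 and counter 0 is reached in bounded time. This proves (i). □

In this model $U_n=\eta_n$ and the trajectory is deterministic, so even the expected action frequencies diverge. The sample cost nevertheless satisfies $J_n-V=O(1/n)$.

The model also satisfies (H4), with $a=\beta/(N+2)$ and $b=1$. At position $t$, take $\psi=(t-1)a$ if the cost $\beta$ has not yet been incurred in the frame, and $\psi=(t-1)a-\beta$ otherwise. By Theorem 5.1(ii), its exceptional targets form a null set.

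Theorems 5.1 and 6.1 combine into the following criterion.

**Theorem 6.2.** *For a finite set $C$ of real numbers, the following are equivalent.*

*(i) The frequencies of the steering policy converge for every finite-state MDP with costs in $C$, every initial state, and all $g_0$, $g_1$ and $V$ satisfying (H2)-(H3).*

*(ii) The set $C$ lies in an arithmetic progression.*

In finite models, then, two cost values always give convergence, and three can already give divergence. The criterion concerns the class of all models with given cost values. It does not decide whether a model with incommensurable costs can diverge when all its transition probabilities are positive.
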